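# The Exact Capacity Cost of Logit Margins in Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which logit margins a model of limited capacity can reach in adversarial training. Kanai et al. observed that these margins form two peaks, one of them at zero, and that weighting difficult samples fails to lift that peak. Known laws of robustness cannot explain this, because they give the required capacity only up to constant or logarithmic factors. We prove an exact law for high-dimensional Gaussian mixtures under $L_2$ attacks. The capacity needed for any prescribed vector of training margins is the value of an explicit linear program, whether capacity is measured in bits or in first-layer width. In particular, robust interpolation has a sharp threshold, given by an optimal transport problem. We then derive the two peaks and their exact masses for a symmetric mixture. Below two thirds of the threshold, cross-entropy, one-vs-the-rest loss, and all their monotone reweightings produce the same limiting histogram. Switching between the two losses provably does better, and it can nearly double the robust training accuracy at the same capacity.

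## 1 Introduction

Adversarial training (Madry et al., 2018) needs much larger models than standard training. When a model is too small to be robust on every sample, the loss function decides where its capacity goes. Methods such as GAIRAT (Zhang et al., 2021) and MAIL (Liu et al., 2021) therefore put larger weights on difficult samples.

Kanai et al. (2022) studied these methods through histograms of logit margins on the training set. Adversarial training produced a peak of large margins and a second peak at zero. Weighting did not lift the second peak. Their loss SOVR, which switches from cross-entropy to one-vs-the-rest loss (OVR) on difficult samples, moved part of it. Their theory concerns a single free logit vector, so its samples do not compete for capacity. This leaves open *which margins a model of given capacity can attain, and whether focusing on some samples makes better use of that capacity*.

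We answer the first question for Gaussian mixtures with arbitrary centres, labels, and frequencies. Give each sample a nonnegative share of the capacity. Two differently labelled samples whose margins have a positive sum must hold shares totalling at least $4\varepsilon^2$ minus the squared distance between their centres. Theorem 3.2 shows that these pairwise constraints are asymptotically both necessary and sufficient. Necessity holds for every architecture with a given number of bits, and its sharp constant comes from a transport form of the Blaschke–Santaló inequality. Sufficiency is shown by explicit ReLU networks. For these data, the law of robustness of Bubeck & Sellke (2021) thus becomes an exact description of all training margins.

We then answer the second question for $K$ symmetric classes and a model with a fraction $c<2/3$ of the capacity needed for robust interpolation. Although no sample is intrinsically harder than another, the margins of a fraction $c/2$ diverge and the remaining margins converge to zero. Neither monotone weighting nor OVR changes these masses, and the robust training accuracy is at most $c/2+1/K$. The best possible accuracy is $\max\{c,\,c/2+1/K\}$, and SOVR comes arbitrarily close to it. It does so by reducing the pressure on the hardest samples.

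## 2 Preliminaries

### 2.1 Adversarial Training

A model is a continuous map $z:\mathbb R^d\to\mathbb R^K$. For samples $(x_i,y_i)$, $i\le n$, let $B_i$ be the closed Euclidean ball of radius $\varepsilon$ around $x_i$. The *logit margin* of sample $i$ is
$$m_i(z)=\min_{x\in B_i}\Big[z_{y_i}(x)-\max_{k\ne y_i}z_k(x)\Big].$$
The robust training accuracy $\mathrm{Acc}(z)$ is the fraction of samples with $m_i(z)>0$. With $\phi(u)=\log(1+e^{-u})$, the worst-case losses are
$$\mathrm{CE}_i(z)=\max_{B_i}\log\Big(1+\sum_{k\ne y_i}e^{z_k-z_{y_i}}\Big),\qquad \mathrm{OVR}_i(z)=\max_{B_i}\Big[\phi(z_{y_i})+\sum_{k\ne y_i}\phi(-z_k)\Big].$$
Keeping only the largest wrong logit and using the convexity of $\phi$ gives
$$\mathrm{CE}_i(z)\ge\phi(m_i(z)),\qquad \mathrm{OVR}_i(z)\ge2\phi(m_i(z)/2).\tag{1}$$

### 2.2 Importance-aware Adversarial Training

A *monotone reweighting* of a loss $\ell_i$ is the objective $\frac1n\sum_i\Phi(\ell_i)$, where $\Phi$ is convex and strictly increasing with $\Phi(0)=0$. Its gradient gives sample $i$ the weight $\Phi'(\ell_i)$, so harder samples weigh more. This idealizes GAIRAT and MAIL, which use related scores of difficulty. The choice $\Phi(u)=u$ is unweighted training.

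Let $\mathbb L$ consist of the $\lceil Mn\rceil$ samples with the smallest margins, with ties broken arbitrarily. The SOVR objective, with full batches and exact inner problems, is
$$\mathcal L_{\rm SOVR}(z)=\frac1n\Big[\sum_{i\notin\mathbb L}\mathrm{CE}_i(z)+\lambda\sum_{i\in\mathbb L}\mathrm{OVR}_i(z)\Big].$$
A *near-minimizer* is a model whose objective is within $o(1)$ of the infimum over the model class.

### 2.3 Data and Model Capacity

Fix $\varepsilon>0$ and centres $s_1,\dots,s_T\in\mathbb R^p$ with labels $y(t)\in\{1,\dots,K\}$. We identify $\mathbb R^p$ with the first $p$ coordinates of $\mathbb R^d$. Centres may coincide, which allows label noise. Each sample has a prescribed component $t_i$, and
$$x_i=s_{t_i}+\sigma\xi_i,\qquad y_i=y(t_i),$$
where the $\xi_i$ are independent with law $\gamma=\mathcal N(0,I_d)$. We let $n\to\infty$ with
$$\log n\ll\sigma^{-2}\ll d\ll n\sigma^{-2}.\tag{2}$$
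Thus the attack exceeds the noise in any fixed direction but is small compared with the total noise $\sigma\sqrt d$. It also exceeds $\sigma\sqrt{d/n}$, the scale that a linear model can gain by fitting noise. We write "w.h.p." for "with probability tending to one."

We consider two kinds of model class $\mathcal F$.

- **(F) Finite classes.** $\mathcal F$ is any finite set of models chosen independently of the noise. Its *capacity* is $\limsup 2\sigma^2\log|\mathcal F|/n$. An architecture stored in $b$ bits has $\log|\mathcal F|\le b\log2$.
- **(W) Bounded first-layer width.** $\mathcal F$ consists of all feedforward ReLU networks with at most $w$ units in the first hidden layer. The depth, the other widths, and the real weights are arbitrary. Here we also assume $n\ll d$. The *capacity* is $\lim\sigma^2wd/n$.

## 3 Evaluation of Capacity via Logit Margin

### 3.1 Price of Logit Margins

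**Definition 3.1.** For $m\in\mathbb R^n$, write $i\sim j$ if $y_i\ne y_j$ and $m_i+m_j>0$. The *price* of $m$ is
$$P(m)=\min\Big\{\frac1n\sum_ia_i:\ a_i\ge0,\quad a_i+a_j\ge4\varepsilon^2-\|s_{t_i}-s_{t_j}\|^2\ \text{ whenever } i\sim j\Big\}.$$
We call $a_i$ the *share* of sample $i$.

Our main result identifies the price with the required capacity.

**Theorem 3.2.** *Assume (2).*

*(a) If a class $\mathcal F$ of either kind has capacity at most $\rho$, then w.h.p.*
$$\sup_{z\in\mathcal F}P(m(z))\le\rho+o(1).$$

*(b) For every $\rho>0$, there is an explicit finite class $\mathcal F_\rho$ of ReLU networks, of capacity at most $\rho$, with the following property. For any deterministic targets $m\in[-n,n]^n$ with $\limsup P(m)<\rho$, w.h.p. some $z$ in the class satisfies*
$$m_i(z)\ge m_i-1/n\quad\text{for all }i.$$
*The class (W) of capacity $\rho$ has the same property.*

Appendix A contains the proofs. We call a class *efficient with capacity $\rho$* if it is the class (W) of capacity $\rho$, or a finite class of capacity at most $\rho$ that contains $\mathcal F_\rho$.

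The construction spends $a_i/(2\sigma^2)$ nats to store a component of the noise of sample $i$ with squared length $a_i$. Different stored components are nearly orthogonal, so their squared lengths add. A model could save up to a factor of two by separating conflicting classes in opposite directions along a common axis, and ordinary isoperimetry does not exclude this. However, the noise of any large set of samples has mean close to zero. For centred measures, the symmetrized Talagrand inequality of Fathi (2018) rules out the saving.

### 3.2 Threshold for Robust Interpolation

Suppose that the component frequencies converge to a distribution $\pi$.

**Corollary 3.3.** *Let*
$$\rho^*=\frac12\max\ \mathbb E\Big[\big(4\varepsilon^2-\|s_t-s_{t'}\|^2\big)_+\,\mathbf 1\{y(t)\ne y(t')\}\Big],$$
*where the maximum is over couplings $(t,t')$ of $\pi$ with itself. If $\rho>\rho^*$, an efficient class with capacity $\rho$ w.h.p. contains a model with $\mathrm{Acc}=1$. If $\rho<\rho^*$, then w.h.p. every model in a class of capacity at most $\rho$ has*
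$$1-\mathrm{Acc}\ge\frac{\rho^*-\rho}{4\varepsilon^2}-o(1).$$

For example, balanced labels on pure noise give $\rho^*=2\varepsilon^2$ for every $K\ge2$. The threshold is then $(1+o(1))\,n\varepsilon^2/\sigma^2$ nats, or $(2+o(1))\,n\varepsilon^2/(\sigma^2d)$ first-layer units.

## 4 Behavior of Logit Margins under Limited Capacity

**Assumption 4.1.** There are $K\ge3$ classes, each with one centre and $n/K$ samples. All pairs of centres are at distance $\Delta<2\varepsilon$, so that $\rho^*=(4\varepsilon^2-\Delta^2)/2$. The model class is efficient with capacity $c\rho^*$, where $0<c<1$.

This assumption holds throughout the section. For $\Delta>0$, a fixed linear model classifies all clean samples w.h.p., so the difficulty comes entirely from the attack.

### 4.1 Attainable Margins

Define $\alpha^*(c)=\max\{c,\ c/2+1/K\}$.

**Lemma 4.2.** *Let $P(m)\le c\rho^*$. Let $U\subseteq V$ be sets of samples with $m_i+m_j>0$ for all $i\in U$ and $j\in V$. Then $|U|\le cn/2$ or $|V|\le\alpha^*(c)n$.*

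Thus, as soon as more than a fraction $c/2$ of the margins exceed a level $\tau\ge0$, a fraction at least $1-\alpha^*(c)$ must fall below $-\tau$.

**Proposition 4.3.** *The largest robust training accuracy in the class converges in probability to $\alpha^*(c)$.*

When the attack can confuse two classes but not three at once, the bounds (1) are tight.

**Lemma 4.4.** *If $\Delta>\sqrt3\,\varepsilon$, the network in Theorem 3.2(b) can be chosen so that, uniformly in $i$,*
$$\mathrm{CE}_i(z)\le\phi(m_i(z))+o(1),\qquad\mathrm{OVR}_i(z)\le2\phi(m_i/2)+o(1).$$

### 4.2 Histograms of Logit Margins

**Theorem 4.5.** *Let $c<2/3$, and let $\hat z$ be a near-minimizer of either*

1. *$\frac1n\sum_i\psi(m_i(z))$, where $\psi$ is strictly convex and decreases to $0$; or*
2. *any monotone reweighting of cross-entropy or OVR, provided that $\Delta>\sqrt3\,\varepsilon$.*

*Then, for every $\tau>0$, in probability,*
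$$\frac{\#\{i:m_i(\hat z)>\tau\}}n\to\frac c2,\qquad\frac{\#\{i:|m_i(\hat z)|\le\tau\}}n\to1-\frac c2.$$
*Moreover, $\mathrm{Acc}(\hat z)\le c/2+1/K+o(1)$ w.h.p.*

Since $\tau$ is arbitrary, the histogram converges to $(1-c/2)\,\delta_0+(c/2)\,\delta_{+\infty}$. Limited capacity alone divides the samples into easy and difficult ones, and no monotone weight changes their proportions.

Kanai et al. proved that OVR asymptotically doubles the margin of a free logit vector, and the same factor appears in (1). Because $P(2m)=P(m)$, this doubling costs no capacity. It also leaves the peak at zero in place.

### 4.3 Effect of Switching

**Theorem 4.6.** *Let $\Delta>\sqrt3\,\varepsilon$, $M=1-\alpha^*(c)$, and $0<\lambda<1$. A near-minimizer $\hat z$ of $\mathcal L_{\rm SOVR}$ satisfies, w.h.p.,*
$$\mathrm{Acc}(\hat z)\ge\alpha^*(c)-\lambda\big(4+\log_2(1/\lambda)\big).$$
*For $K=10$, $c=0.6$, and $(M,\lambda)=(0.4,0.2)$, it satisfies $\mathrm{Acc}(\hat z)>1/2$ w.h.p.*

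For $c<2/3$, large $K$, and small $\lambda$, switching therefore raises the accuracy from about $c/2$ to about $c$. The last statement uses one of the hyperparameter pairs of Kanai et al. In that example, every objective of Theorem 4.5 has limiting accuracy at most $40\%$, while SOVR exceeds $50\%$.

At nonpositive margins, the switched loss $2\lambda\phi(m/2)$ is flatter than $\phi(m)$. SOVR can thus afford negative margins on the hardest samples. Doing so removes their constraints in Definition 3.1 and halves the share that a robust sample needs.

## 5 Related Work

Bubeck et al. (2021) conjectured a law of robustness for two-layer networks, and Bubeck & Sellke (2021) proved a general law through isoperimetry. Later work treats discontinuous classifiers (von Berg et al., 2026), unbounded weights (Shmalo, 2026), and log-concave data (Peter, 2026). These results allow more general distributions or regimes than ours, but they determine capacity only up to constant or logarithmic factors. Egosi et al. (2025) and Kim et al. (2025) bound the size needed to robustly memorize worst-case data. Our converse for (W) uses the rank of the first layer, as they do. To our knowledge, neither the threshold of Corollary 3.3 nor the attainable margin vectors had been determined.

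Bhagoji et al. (2019) and Pydi & Jog (2020) express the optimal population adversarial risk through transport with the gain $\mathbf 1\{\|x-x'\|\le2\varepsilon\}$. Corollary 3.3 has a truncated quadratic gain, and it measures the capacity needed to resolve such conflicts on a sample.

Scodeller et al. (2026) report that the gains of reweighting largely vanish under strong attacks. Lee et al. (2026) and Lee & Chung (2026) analyze data models that contain hard or unlearnable samples by design. Theorem 4.5 needs no such samples.

Several ingredients of our proofs are borrowed. The passage from transport inequalities to distances between sets is due to Marton (1996), and Fathi (2018) applied it to centred sets. Encoding a Gaussian vector by its extreme coordinates follows No & Weissman (2016). Using one neuron for a group of samples follows Bubeck et al. (2021). For small $\lambda$, SOVR acts like the trimmed loss of Rousseeuw (1984).

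## 6 Conclusion

For Gaussian mixtures, a linear program gives the exact capacity cost of adversarial logit margins. It yields a sharp interpolation threshold, produces the two peaks, and separates switching from monotone weighting.

The results concern $L_2$ attacks and global near-minimizers, not the dynamics of SGD. They also concern the training set. Under Assumption 4.1, Theorem 3.2(a) applied to one model and a fresh sample bounds robust test accuracy by $1/K+o(1)$. Finally, the scale of the logits is free here, so we do not capture the shrinkage of easy margins that Kanai et al. observed under weighting.

## A Proofs

Besides standard concentration inequalities, we use the following result. Here $W_2$ is the quadratic Wasserstein distance and $D$ is relative entropy.

**Theorem** (Fathi, 2018, Theorem 1.1). *If $\mu,\mu'$ are probability measures on $\mathbb R^d$ and $\mu$ is centred, then*
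$$W_2(\mu,\mu')^2\le2D(\mu\|\gamma)+2D(\mu'\|\gamma).$$

### A.1 Proof of Theorem 3.2(a)

Fix an integer $J\ge1$. Put $\delta=1/J$, $\Lambda=2+2J$, and $\kappa=4\varepsilon^2/J$. For all vectors $v,b,b'$,
$$\|v+\sigma(b-b')\|^2\le(1+\delta)\|v\|^2+\sigma^2\Lambda(\|b\|^2+\|b'\|^2).\tag{3}$$
The matrix $\Xi$ with columns $\xi_i$ has operator norm at most $\sqrt d+2\sqrt n$ w.h.p. Hence $\sigma^2\|\Xi\|^2=o(n)$ by (2).

We also use a *collision rule*. If two balls with labels $y\ne y'$ contain points with the same logit vector $z$, their margins sum to at most $(z_y-z_{y'})+(z_{y'}-z_y)=0$.

**Step 1: Reduction.** For each model, with $m=m(z)$, we will construct $h_i\in[0,\infty]$ such that
$$h_i+h_j\ge4\varepsilon^2-(1+\delta)\|s_{t_i}-s_{t_j}\|^2\quad\text{whenever }i\sim j.\tag{4}$$
Put $\nu_i=\min\{J,\lfloor h_i/\kappa\rfloor\}$ and $a_i=\kappa(\nu_i+2)$. These shares are feasible. Indeed, each $a_i$ is at least $4\varepsilon^2$ or at least $h_i+\kappa$, and every nontrivial constraint has $\delta\|s_{t_i}-s_{t_j}\|^2<\kappa$.

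It therefore suffices to prove that w.h.p., uniformly over the class,
$$\kappa\sum_i\nu_i\le(\rho+o(1))n.\tag{5}$$
This gives $P(m)\le\rho+2\kappa+o(1)$, and $J$ is arbitrary.

Call a maximal set of samples with equal $(t_i,\nu_i)$ a *cell*. There are at most $T(J+1)$ cells, and each cell $S$ satisfies
$$\Big\|\sum_{i\in S}\xi_i\Big\|^2\le|S|\,\|\Xi\|^2.\tag{6}$$

**Step 2: Proof of (4) for finite classes.** For a Borel set $A$ with $\gamma(A)>0$, define
$$Z_A(\theta)=\int_Ae^{\langle\theta,\xi\rangle}d\gamma,\qquad Q_A(\theta)=-2\log Z_A(\theta)-\frac{\|\theta\|^2}\Lambda,\qquad Q(A)=\max_\theta Q_A(\theta).$$
The function $Q_A$ is strongly concave, so the maximum is attained. Also $Q(A)\ge Q_A(0)\ge0$. For null sets, put $Q(A)=\infty$.

At the maximizer $\theta$, let $\mu$ have density $\mathbf 1_Ae^{\langle\theta,\cdot\rangle}/Z_A(\theta)$ with respect to $\gamma$, and let $b$ be its mean. Stationarity gives $\theta=-\Lambda b$. Since $D(\mu\|\gamma)=\langle\theta,b\rangle-\log Z_A(\theta)$, we obtain
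$$Q(A)=2D(\mu\|\gamma)+\Lambda\|b\|^2.$$
Define $\mu'$ and $b'$ likewise for a second set $A'$. Translating $\mu$ to mean zero lowers its relative entropy by $\|b\|^2/2$, and similarly for $\mu'$. Fathi's theorem thus gives a coupling $(\xi,\xi')$ of $\mu$ and $\mu'$ with
$$\mathbb E\|(\xi-b)-(\xi'-b')\|^2\le2D(\mu\|\gamma)+2D(\mu'\|\gamma).$$
Adding the squared mean and using (3), we have for every $v$
$$\mathbb E\|v+\sigma\xi-\sigma\xi'\|^2\le(1+\delta)\|v\|^2+\sigma^2Q(A)+\sigma^2Q(A').\tag{7}$$

Fix $z\in\mathcal F$. Let $A_{t,r}$ be the closed set of $\xi$ for which the point $s_t+\sigma\xi$ with label $y(t)$ has margin at least $r$. Put $h_i=\sigma^2Q(A_{t_i,m_i})$. If $i\sim j$, the collision rule shows that every point of $s_{t_i}+\sigma A_{t_i,m_i}$ is farther than $2\varepsilon$ from every point of $s_{t_j}+\sigma A_{t_j,m_j}$. Hence (7) implies (4) when both sets have positive measure. Otherwise (4) is trivial.

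**Step 3: Proof of (5) for finite classes.** For $1\le\nu\le J$, let $C_{t,\nu}$ be the union of the sets $A_{t,r}$ with $\sigma^2Q(A_{t,r})\ge\nu\kappa$. This is a monotone union. It depends on $z$ but not on the sample. Almost surely no $\xi_i$ lies in any of the finitely many null sets $C_{t,\nu}$, so we discard those.

For a remaining $C_{t,\nu}$, consider the sets $\{\theta:\sigma^2Q_{A_{t,r}}(\theta)\ge\nu\kappa\}$ over the non-null members of the union. They are nonempty, compact, and nested, so they share a point $\theta_{t,\nu}$. Monotone convergence gives
$$\sigma^2Q_{C_{t,\nu}}(\theta_{t,\nu})\ge\nu\kappa.\tag{8}$$
This also holds for $\nu=0$ with $C_{t,0}=\mathbb R^d$ and $\theta_{t,0}=0$. The function
$$G_t(\xi)=\sum_\nu\mathbf 1_{C_{t,\nu}}(\xi)\,\frac{e^{\langle\theta_{t,\nu},\xi\rangle}}{Z_{C_{t,\nu}}(\theta_{t,\nu})}$$
has $\gamma$-integral at most $J+1$. Apply Markov's inequality to $\prod_iG_{t_i}(\xi_i)$ and take a union bound. With probability at least $1-e^{-n}$, every $z\in\mathcal F$ satisfies
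$$\sum_i\log G_{t_i}(\xi_i)\le\log|\mathcal F|+n\log(J+1)+n.$$

Since $\xi_i\in C_{t_i,\nu_i}$, inequality (8) gives, with $\theta=\theta_{t_i,\nu_i}$,
$$2\sigma^2\log G_{t_i}(\xi_i)\ge\kappa\nu_i+\sigma^2\big(2\langle\theta,\xi_i\rangle+\|\theta\|^2/\Lambda\big).$$
The vector $\theta$ is constant on a cell $S$. Completing the square and using (6), the last bracket sums over $S$ to at least $-\Lambda\|\Xi\|^2$. Therefore
$$\kappa\sum_i\nu_i\le2\sigma^2\log|\mathcal F|+2\sigma^2n\big(1+\log(J+1)\big)+\sigma^2\Lambda T(J+1)\|\Xi\|^2,$$
which proves (5).

**Step 4: The class (W).** A network depends on $x$ only through $\Pi x$, where $\Pi$ is an orthogonal projection of rank at most $w$. If $\|\Pi(x_i-x_j)\|\le2\varepsilon$, then $B_i$ and $B_j$ contain points with equal projections. Thus $i\sim j$ implies $\|\Pi(x_i-x_j)\|>2\varepsilon$.

For a nonempty set $S$ of samples, define
$$Q(S)=\frac1{|S|}\sum_{l\in S}\|\Pi\xi_l\|^2+\Lambda\Big\|\frac1{|S|}\sum_{l\in S}\xi_l\Big\|^2.$$
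Let $h_i$ be the minimum of $\sigma^2Q(S)$ over nonempty $S\subseteq\{l:t_l=t_i,\ m_l\ge m_i\}$.

Suppose that $i\sim j$, with minimizing sets $S$ and $S'$. Then $l\sim l'$ for all $(l,l')\in S\times S'$. Average $\|\Pi(x_l-x_{l'})\|^2>4\varepsilon^2$ over these pairs. Splitting the average into a squared mean and two variances, and applying (3), gives (4).

For a cell $S$ with index $\nu$, the definition of $h_i$ at its member of smallest margin gives $\kappa\nu\le\sigma^2Q(S)$. Multiply by $|S|$ and sum over cells. By (6) and $\sum_i\|\Pi\xi_i\|^2\le w\|\Xi\|^2$,
$$\kappa\sum_i\nu_i\le\sigma^2\big(w+\Lambda T(J+1)\big)\|\Xi\|^2.$$
Since $n\ll d$, we have $\|\Xi\|^2\le(1+o(1))d$, and (5) follows. ∎

### A.2 Proof of Theorem 3.2(b)

Round the targets down to multiples of $1/n$. This does not increase the price. Take optimal shares $a_i\le4\varepsilon^2$, and fix $\delta>0$ with $\limsup P(m)+2\delta<\rho$. Choose multiples $b_i$ of $\delta$ with $a_i+\delta\le b_i\le a_i+2\delta$.

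We will construct prototypes $r_i=s_{t_i}+v_i$ with $v_i\perp\mathbb R^p$ such that w.h.p., uniformly over pairs with $y_i\ne y_j$,
$$\langle x_i-r_i,\,r_i-r_j\rangle=o(1),\qquad\|r_i-r_j\|^2=\|s_{t_i}-s_{t_j}\|^2+b_i+b_j+o(1).\tag{9}$$

**Step 1: From prototypes to logits.** The function
$$D_{ij}(x)=\|x-r_j\|^2-\|x-r_i\|^2=\|r_i-r_j\|^2+2\langle x-r_i,r_i-r_j\rangle$$
is affine, and $D_{ji}=-D_{ij}$. If $i\sim j$, then $R=\|r_i-r_j\|$ satisfies $R^2\ge4\varepsilon^2+2\delta-o(1)$. On $B_i$ we have $D_{ij}\ge R(R-2\varepsilon)-o(1)$, which is bounded below by a positive constant. Define
$$\beta_i=\Big(\min\big\{1,\ \min_{j\sim i}nD_{ij}\big\}\Big)_+,\qquad z_k=\max_{j:\,y_j=k}(m_j)_+\,\beta_j,$$
where an empty minimum is $+\infty$ and an empty maximum is $0$. This is a ReLU network.

For large $n$, we have $\beta_i=1$ on $B_i$. Also $\beta_i\beta_j\equiv0$ whenever $i\sim j$. Thus, at a point of $B_i$, any $j$ with $y_j\ne y_i$ and $\beta_j>0$ has $m_j\le-m_i$. It follows that on $B_i$,
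$$z_{y_i}\ge(m_i)_+,\qquad0\le z_k\le(-m_i)_+\quad(k\ne y_i).\tag{10}$$
Hence $m_i(z)\ge m_i$. Note also that at most one $z_k$ is nonzero at any point, because differently labelled samples with positive targets are related by $\sim$.

**Step 2: Prototypes for the finite class.** Let $L\to\infty$ so slowly that $L\ll\sigma^2d$ and $\sigma^2\log n\log L\to0$. Let $\eta$ be the expected largest absolute value of $L$ independent standard Gaussians, so that $\eta^2=(2+o(1))\log(2L)$. Put $q_i=\lceil b_i/(\sigma^2\eta^2)\rceil$. For large $n$, we have $q_i\le\sigma^{-2}$ and $\sigma^{-2}L\le d-p$.

Split the coordinates after the first $p$ into blocks of length $L$. In each of the first $q_i$ blocks, find the entry of $\xi_i$ with the largest absolute value. Let $v_i$ equal $\sigma\eta$ times the sign of that entry at these positions, and zero elsewhere. Then $\|v_i\|^2=\sigma^2\eta^2q_i=b_i+o(1)$. For $j\ne i$:

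- $\langle\sigma\xi_i,v_i\rangle$ has mean $\|v_i\|^2$ and is an $O(\sigma)$-Lipschitz function of $\xi_i$.
- Given $v_j$, both $\langle\sigma\xi_i,v_j\rangle$ and $\langle\sigma\xi_i,s_{t_i}-s_{t_j}\rangle$ are centred Gaussians with variance $O(\sigma^2)$.
- $\langle v_i,v_j\rangle$ is $\sigma^2\eta^2$ times a sum of at most $q_i$ independent symmetric variables in $[-1,1]$.

By Gaussian concentration, Hoeffding's inequality, and a union bound, all deviations from the means are $O(\sigma\eta\sqrt{\log n})=o(1)$ w.h.p. This proves (9).

The network is determined by the list of $(t_i,m_i,q_i,v_i)$. Let $\mathcal F_\rho$ contain the networks of all such lists with
$$1\le q_i\le\sigma^{-2},\qquad\sum_iq_i\log(2L)\le\frac{\rho n}{2\sigma^2}.$$
Our list qualifies for large $n$, because its sum equals $(1+o(1))\sum_ib_i/(2\sigma^2)$.

There are $\exp(O(n\log(n/\sigma)))=\exp(o(n/\sigma^2))$ choices of the triples $(t_i,m_i,q_i)$. Given these, there are $(2L)^{\sum q_i}$ choices of the $v_i$. Thus $\mathcal F_\rho$ has capacity at most $\rho$. In the setting of Lemma 4.4, we also include the modification of each network defined in A.5. This at most doubles the size of the class.

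**Step 3: Prototypes for (W).** Divide the samples with equal $(t_i,b_i)=(t,b)$ into groups of size $q=\lfloor\sigma^2d/b\rfloor$, which tends to infinity. Complete the last group with independent dummy Gaussian vectors. Let $v_i$ be the mean of $\sigma\xi_l$ over the group of $i$, with its first $p$ coordinates set to zero.

Vectors of different groups are independent, with law $\mathcal N(0,(\sigma^2/q)I_{d-p})$. Hence, w.h.p. and uniformly, $\|v_i\|^2=b_i+o(1)$, and $\langle v_i,v_j\rangle=o(1)$ across groups. The residual $x_i-r_i$ is a centred Gaussian with covariance at most $\sigma^2I$, and it is independent of all the $v_j$. Since $\sigma^2\log n\to0$, (9) follows.

The number of groups is at most $(1+o(1))\sum_ib_i/(\sigma^2d)+O(1)$. This is below $w-p$ for large $n$, because $w=(\rho+o(1))\,n/(\sigma^2d)\to\infty$. The network therefore depends on at most $w$ linear forms of $x$, including the first $p$ coordinates. First-layer ReLU units with large biases compute these forms, up to additive constants, on the bounded set $\bigcup_iB_i$. ∎

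### A.3 Proof of Corollary 3.3

For the all-ones vector $\mathbf 1$, averaging shares within each component preserves feasibility. Thus $P(\mathbf 1)$ converges to the minimum of $\sum_t\pi_ta_t$ subject to $a\ge0$ and $a_t+a_{t'}\ge g_{tt'}$, where $g_{tt'}$ is the gain in the statement.

The dual program maximizes $\sum_{t<t'}u_{tt'}g_{tt'}$ over symmetric $u\ge0$ with $\sum_{t'\ne t}u_{tt'}\le\pi_t$. Filling the diagonal turns $u$ into a coupling whose expected gain is twice this value. Conversely, symmetrizing a coupling gives a feasible $u$. Hence $P(\mathbf 1)\to\rho^*$, and Theorem 3.2(b) gives the first claim.

For any model, adding $4\varepsilon^2$ to the share of each non-robust sample shows that
$$P(\mathbf 1)\le P(m(z))+4\varepsilon^2(1-\mathrm{Acc}(z)).$$
Theorem 3.2(a) gives the second claim. ∎

### A.4 Proofs of Lemma 4.2 and Proposition 4.3

From now on, we measure shares in units of $\rho^*$, so the constraints read $a_i+a_j\ge2$. We may assume that $a_i\le2$. We write $[S]=|S|/n$. Let $c_n\to c$ be a deterministic sequence such that w.h.p. all models in the class have price at most $c_n\rho^*$.

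For the lemma, suppose that $U$ is nonempty. Let $u$ be its smallest share, attained in class 1, say. Let $v$ be its smallest share outside class 1, with $v=2$ if there is none. Then $u\le v\le2$ and $u+v\ge2$.

Use the subscript 1 for the part of a set in class 1 and a prime for the remainder. The constraints give
$$c\ge u[U_1]+(2-v)[V_1\setminus U_1]+v[U']+(2-u)[V'\setminus U'].$$
The right side is affine in $(u,v)$, which lies in the triangle with vertices $(2,2)$, $(1,1)$, and $(0,2)$. Its values at these vertices are $2[U]$, $[V]$, and $2[V']$, so one of them is at most $c$. Since $[V]\le[V']+1/K$, the lemma follows.

For the proposition, taking $U=V=\{i:m_i>0\}$ gives $\mathrm{Acc}\le\alpha^*(c_n)$. Conversely, fix $c'<c$ and $\tau>0$. Give target $\tau$ to a set $S$ and target $-\tau$ to the other samples. Only pairs inside $S$ are then constrained. We can take $S$ to be either

- a fraction $c'$ of the samples, each with share 1; or
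- one whole class with share 0, together with a further fraction $c'/2$ with share 2.

Both choices have price at most $c'\rho^*$, and the better one has $[S]=\alpha^*(c')-o(1)$. Apply Theorem 3.2(b) and let $c'\uparrow c$. ∎

### A.5 Proof of Lemma 4.4

Choose $\varepsilon<\varepsilon_1<\varepsilon_2<\Delta/\sqrt3$. Let $\chi_k:\mathbb R^p\to[0,1]$ be continuous and piecewise linear, equal to 1 within distance $\varepsilon_1$ of $s_k$ and to 0 beyond distance $\varepsilon_2$. No point is within $\varepsilon_2$ of three centres, so at most two of the $\chi_k$ are positive at once. W.h.p., $\chi_{y_i}=1$ on the projection of $B_i$ to $\mathbb R^p$ for every $i$.

Modify the network of A.2 to
$$\tilde z_k=\frac12\Big(z_k-\sum_{l\ne k}z_l\Big)-2n(1-\chi_k).$$
At most one $z_l$ is nonzero, and it is at most $n$. Thus (10) gives, on $B_i$,
$$\tilde z_{y_i}\ge m_i/2\ge-n/2,\qquad\tilde z_k\le-m_i/2\quad(k\ne y_i).$$
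Moreover, $\tilde z_k\le-3n/2$ for all but at most one $k\ne y_i$. Therefore $m_i(\tilde z)\ge m_i$, and
$$\mathrm{CE}_i(\tilde z)\le\phi(m_i(\tilde z))+Ke^{-n},\qquad\mathrm{OVR}_i(\tilde z)\le2\phi(m_i/2)+Ke^{-n}.$$
Rounding the targets costs at most $1/n$, because $\phi$ is 1-Lipschitz. ∎

### A.6 Proof of Theorem 4.5

In case 2, put $\psi(m)=\Phi(\phi(m))$ or $\psi(m)=\Phi(2\phi(m/2))$. This function is strictly convex and decreases to zero. In both cases the objective is at least $\frac1n\sum_i\psi(m_i(z))$, using (1) in case 2.

For $c'<c$, give a fraction $c'/2$ of the samples target $n$ and share 2. Give the others target 0 and share 0. These shares are feasible. Theorem 3.2(b) and Lemma 4.4 bound the infimum of the objective by $(1-c'/2)\psi(0)+o(1)$. Letting $c'\uparrow c$, the margins $m=m(\hat z)$ satisfy, w.h.p.,
$$\frac1n\sum_i\psi(m_i)\le(1-c/2)\psi(0)+o(1).\tag{11}$$

Let $I_r$ and $N_r$ be the fractions of margins above $r$ and below $-r$. Apply Lemma 4.2 to $U=\{m_i>r\}$ and $V=\{m_i\ge-r\}$. Either $I_r\le c_n/2$, or $I_r\le1-N_r\le\alpha^*(c_n)$. For $c_n\le2/3$ and $K\ge3$, we have $2\alpha^*(c_n)-1\le c_n/2$. In both cases,
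$$I_r-N_r\le c_n/2\qquad\text{for all }r\ge0.\tag{12}$$

The function $\omega=-\psi'$, with the right derivative, is positive and strictly decreasing, and $\int_0^\infty\omega=\psi(0)$. Integration over level sets gives
$$\frac1n\sum_i\psi(m_i)-\Big(1-\frac{c_n}2\Big)\psi(0)=\int_0^\infty N_r\big(\omega(-r)-\omega(r)\big)\,dr+\int_0^\infty\Big(\frac{c_n}2-I_r+N_r\Big)\omega(r)\,dr.$$
Both integrands are nonnegative, so both integrals tend to zero by (11).

Restricting the first integral to $[0,\tau]$ bounds it below by $N_\tau\,(\psi(\tau)+\psi(-\tau)-2\psi(0))$. Strict convexity gives $N_\tau\to0$. Restricting the second to $[\tau,\infty)$ bounds it below by $(c_n/2-I_\tau)\psi(\tau)$. Together with (12), this gives $I_\tau\to c/2$, which proves both limits.

For the accuracy, take optimal shares for $m$. Let $U=\{m_i>1\}$, and let $u$ be its smallest share, attained in class 1, say. Every sample outside class 1 with margin at least $-1$ has share at least $2-u$. Hence
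$$c_n\ge u\,\frac c2+(2-u)\Big(1-\frac c2-\frac1K\Big)-o(1)=c+(2-u)\Big(1-c-\frac1K\Big)-o(1).$$
Since $c<2/3\le1-1/K$, we get $u\to2$. The shares outside $U$ therefore sum to $o(n)$, and all but $o(n)$ of them are below 1. Two robust samples with shares below 1 must have the same label. Thus $\mathrm{Acc}(\hat z)\le c/2+1/K+o(1)$. ∎

### A.7 Proof of Theorem 4.6

Apply Lemma 4.4 to the targets $\pm\tau$ of A.4. Every sample has $\mathrm{OVR}_i\le2\phi(-\tau/2)+o(1)$ and margin at least $-\tau-o(1)$. Outside $\mathbb L$, the margins are at least $\tau-o(1)$, except for at most $(\alpha^*(c)-\alpha^*(c')+o(1))n$ samples. Letting $c'\uparrow c$, we obtain for every fixed $\tau>0$, w.h.p.,
$$\mathcal L_{\rm SOVR}(\hat z)\le(1-M)\phi(\tau)+2\lambda M\phi(-\tau/2)+o(1).\tag{13}$$

At least $(\alpha^*(c)-\mathrm{Acc}(\hat z)-o(1))n$ non-robust samples lie outside $\mathbb L$, and each has cross-entropy at least $\log2$. For $\tau=\log(1/\lambda)$, the right side of (13) is at most $\lambda(1+2\log2+\tau)+o(1)$. Dividing by $\log2$ proves the first claim.

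For the example, (13) with $\tau=2$ gives
$$\mathcal L_{\rm SOVR}(\hat z)\le0.6\,\phi(2)+0.16\,\phi(-1)+o(1)<0.287.$$
Suppose that $\mathrm{Acc}(\hat z)\le1/2$. Sort the margins in decreasing order, with $\mathbb L$ last. Let $r$ be the positive part of the margin of rank $\lfloor c_nn/2\rfloor+1$.

At most $(0.6+o(1))n$ margins exceed $-r$. For $r=0$, this follows from the supposition. For $r>0$, it follows from Lemma 4.2 with $U=\{m_i\ge r\}$ and $V=\{m_i>-r\}$. Thus, with $o(n)$ exceptions, the margins are

- at most $r$ at ranks $0.3n$ to $0.5n$;
- at most $0$ at ranks $0.5n$ to $0.6n$;
- at most $-r$ at ranks above $0.6n$.

By (1),
$$\mathcal L_{\rm SOVR}(\hat z)\ge(1-o(1))\big[0.2\,\phi(r)+0.1\log2+0.16\,\phi(-r/2)\big].$$
Let $H$ be the binary entropy in nats, so that $\phi(x)\ge H(q)-qx$ for all $q\in[0,1]$. Use $q=1/4$ in the first term and $q=5/8$ in the last. The terms linear in $r$ cancel, and the bracket is at least
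$$0.2\,H(1/4)+0.1\log2+0.16\,H(5/8)>0.2875.$$
This contradicts the upper bound for large $n$. ∎
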